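\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{xspace}
\usepackage[algo2e,ruled]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ebad}{E_{\mathrm{bad}}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\cen}{cen}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\est}{est}
\newcommand{\Verify}{\textsc{Verify}\xspace}
\newcommand{\Greedy}{\textsc{Greedy}\xspace}
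\newcommand{\whp}{w.h.p.\xspace}

\title{Optimal Approximation Ratios for Euclidean Clustering\\ under Weak and Strong Distance Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{weak--strong distance oracle} model, all pairwise distances among $n$ points are given for free, but each is handed to an adversary with constant probability $\delta<1/2$. A costly strong query reveals one point exactly. The model was introduced to describe clustering with expensive embeddings. Its known clustering algorithms work in any metric and lose large constant factors, such as $6+\eps$ for $k$-center and $40$ for \textsc{Minimum Sum of Radii} (MSR). We determine the unavoidable loss when the points lie in a Euclidean space of arbitrary dimension. We assume polynomial aspect ratio, allow centers anywhere in the space, and require every point to be assigned to a center.

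For MSR, and for $k$-center with $k\ge2$, the optimal ratio is $\beta=(1+\sqrt2)/2\approx1.207$. Beating $\beta$ with high probability takes $(1-o(1))(n-k)$ strong queries. For fixed $\eps>0$, ratio $\beta+\eps$ is attained with $\poly(k)\polylog(n)$ strong queries for MSR and with $2^{O(k\log k)}\polylog(n)$ for $k$-center, in time FPT in $k$. In polynomial time, $k\polylog(n)$ strong queries give ratio $1+\sqrt2+\eps$ for $k$-center.

For $k$-median and $k$-means there is no such barrier. With $k\cdot\poly(\eps^{-1}\log n)$ strong queries and polynomial overhead, any $\alpha$-approximation for explicitly given points becomes a $(1+\eps)\alpha$-approximation. No query bound depends on the dimension, and the adversary may know all points and all corruptible pairs.
\end{abstract}

\section{Introduction}

Text, images and other unstructured data are usually clustered after a learned model has mapped them to vectors. When the accurate model is expensive, computing these vectors can cost far more than clustering them. A cheaper model can score all pairs, but some of its scores are wrong. It is then natural to ask how good a clustering one can get while embedding only a few points.

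The \emph{weak--strong distance oracle} model of Bateni, Dharangutte, Jayaram and Wang~\cite{bdjw} makes this question precise. Each pair of points is corruptible independently with probability $\delta<1/2$. The weak oracle is free; it reports an adversarial value on corruptible pairs and the true distance elsewhere. The strong oracle embeds one point, and the number of calls to it is the cost of the algorithm.

Previous work has concentrated on constant-factor approximations with few queries. Bateni et al.\ gave such algorithms for $k$-center, $k$-median and $k$-means with $k\polylog(n)$ strong queries. The factor for $k$-center was lowered from $14+\eps$ to $6+\eps$ by Pradhan, Bhattacharya and Jaiswal~\cite{pbj} and by Friggstad, Jamshidian and Vakilian~\cite{fjv}. For \emph{Minimum Sum of Radii} (MSR), the latter authors obtained factor $40$ with a number of queries exponential in $k$~\cite{fjv}, and then a factor below $270$ with $O(k\log n\log\log n)$ queries~\cite{fjv2}.

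These algorithms share one primitive: the median of the weak distances from a point to a set of queried witnesses. It locates the point up to an error as large as the radius of the witness set, so a constant factor is lost at once. Some loss is inherent in general metrics, where Friggstad et al.~\cite{fjv} observe that MSR has no $(1+\eps)$-approximation with $o(n)$ queries. Their example is a star metric, however, which is not Euclidean. This leaves open what the weak oracle costs in the setting that motivated it, where the points are high-dimensional vectors. We answer this question for all four objectives.

\subsection{Our results}

The input is a set $X$ of $n$ points in $\R^D$, where $D$ is arbitrary, with aspect ratio $\poly(n)$. The corruption probability $\delta\in(0,1/2)$ is a constant. A solution consists of at most $k$ centers in $\R^D$ and an assignment of \emph{every} point to a center; for MSR it also specifies the radii. We write ``\whp'' for probability $1-n^{-\Omega(1)}$, and set
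\[
  \beta\coloneqq\frac{1+\sqrt2}{2}\approx1.207 .
\]
Our main result is that $\beta$ is the optimal ratio for both radius objectives.

\begin{theorem}\label{thm:upper}
Fix $\eps>0$. On Euclidean inputs, a $(\beta+\eps)$-approximate solution can be found \whp
\begin{enumerate}[label=(\roman*),topsep=2pt,itemsep=1pt]
\item for MSR, with $O(k^{c}\log^3n\log\log n)$ strong queries, where $c$ depends only on $\eps$;
\item for $k$-center, with $2^{O(k\log k)}\cdot O(\log^3n\log\log n)$ strong queries.
\end{enumerate}
Both algorithms run in time $f(k)\poly(n)$ for some function $f$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Consider MSR with $1\le k<n$ or $k$-center with $2\le k<n$. For every algorithm that makes at most $q$ strong queries, there is a Euclidean instance of constant aspect ratio on which it fails to return a solution of cost less than $\beta\cdot\opt$ with probability at least $\delta^2\bigl(1-\frac{q+1}{n-k}\bigr)$.
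\end{theorem}

For fixed $k$, the number of queries needed to succeed \whp therefore jumps from $\polylog(n)$ to $(1-o(1))n$ at the ratio $\beta$. The lower bound holds regardless of running time, and its instances have dimension about $n$.

For $k$-center, ratio $\beta+\eps$ is NP-hard even with exact distances~\cite{fg}. In polynomial time we obtain the following.

\begin{theorem}\label{thm:greedy}
Fix $\eps>0$. A polynomial-time algorithm with $O(k\log^3n\log\log n)$ strong queries returns \whp a $(1+\sqrt2+\eps)$-approximation for Euclidean $k$-center. If the centers must be input points, its ratio is $2\sqrt2+\eps$.
\end{theorem}

The second statement is the one to compare with the factor $6+\eps$ of~\cite{pbj,fjv}, who use input points as centers. Likewise, moving each center to a point of its cluster turns Theorem~\ref{thm:upper}(i) into a $(1+\sqrt2+\eps)$-approximation for the version of MSR in~\cite{fjv,fjv2}. The earlier results apply to all metrics, and those of~\cite{fjv,fjv2} use fewer logarithmic factors.

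For the two sum objectives, the weak oracle costs only a factor $1+\eps$.

\begin{theorem}\label{thm:means}
Let $\mathcal A$ be an $\alpha$-approximation algorithm for Euclidean $k$-median, or $k$-means, on explicitly given weighted points. For every $\eps\in(0,1)$ there is an algorithm that makes $k\cdot\poly(\eps^{-1}\log n)$ strong queries, runs in polynomial time apart from one call to $\mathcal A$, and \whp returns centers and an assignment of cost at most $(1+\eps)\alpha\cdot\opt$.
\end{theorem}

The linear dependence on $k$ in Theorems~\ref{thm:greedy} and~\ref{thm:means} is necessary. The $\Omega(k)$ instance of~\cite{fjv}, a simplex with one hidden short edge, is Euclidean, and it applies to each of our objectives.

\subsection{Technical overview}

\paragraph{Measuring distances to a centroid.}
For a fixed point $x$, the function $q\mapsto\|x-q\|^2-\|q\|^2$ is affine. We fit it to the weak answers on the witnesses by $\ell_1$ regression. In high dimension this does not locate $x$. With $O(\eta^{-2}\log n)$ witnesses, however, it gives the distance from $x$ to their \emph{centroid} up to $\eta$ times their radius (Lemma~\ref{lem:centroid}).

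\paragraph{Verifying a cover.}
Suppose that we want to know whether given balls cover $X$. The center $c$ of a ball $B(c,r)$ need not be near a centroid of many points, and then distances to $c$ cannot be measured. We keep instead a weighted centroid $\mu$ of queried points of the ball. Put $a=\|\mu-c\|$. Points of the ball that are noticeably farther than $\sqrt{r^2-a^2}$ from $\mu$ can be used to pull $\mu$ toward $c$, and this can happen only a few times. Afterwards, the unqueried points of the ball lie essentially in $B(\mu,\sqrt{r^2-a^2})$, where membership can be tested. Both balls fit in one ball of radius
\[
  \tfrac12\bigl(r+a+\sqrt{r^2-a^2}\bigr)\le\beta r .
\]
So with $\polylog(n)$ queries per ball, we either find an uncovered point or certify a cover that is larger by a factor of about $\beta$.

\paragraph{Keeping the adversary out.}
If weak answers influence which points become witnesses, the adversary may steer the algorithm toward witnesses that are corrupted for a chosen victim. We draw witnesses from a distribution defined by the \emph{true} distances. The centroid test approximates this distribution within a constant factor, and rejection sampling with strong queries makes the draw exact. The witnesses are then, up to a negligible error, independent of the corruption.

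\paragraph{The applications.}
It remains to cluster using only the operation ``find a point outside these balls''. For $k$-center, two classical algorithms do this. For MSR we give a new one that needs $\poly(k)$ operations. It repeatedly solves the problem on the points found so far. While the cost barely grows, most balls are nearly determined by old points, and the other balls are cheap enough to enlarge by a constant factor. A packing argument then bounds the number of new points. For $k$-median and $k$-means a small fraction of the points may be handled crudely. For all other points, we express the squared distance to a center through squared distances to a few centroids.

\subsection{Related work}

\paragraph{The weak--strong oracle model.}
In addition to the papers above, Braverman et al.~\cite{bdj} construct $(1+\eps)$-coresets in this model with $\poly(k\eps^{-1}\log n)$ strong queries. A coreset yields good centers, but it does not say which center an unqueried point belongs to. That assignment is the main new part of Theorem~\ref{thm:means}. Friggstad et al.~\cite{fjv2} prove an $\Omega(k\log n)$ query lower bound for general metrics, and they handle adaptively chosen witnesses by a repair step. Spanning trees are studied in~\cite{bdjw,agj}. Our proofs do not invoke any earlier algorithm for the model.

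\paragraph{Robust regression.}
Regression with adversarial responses at random positions is studied in~\cite{ckmy,dpt}, with dimension-free guarantees in~\cite{ckmy}. Lemma~\ref{lem:centroid} is a result of this kind, proved with standard tools. Recovering a low-dimensional point set from corrupted distances to known landmarks is studied in~\cite{ktc}.

\paragraph{High-dimensional clustering.}
The constant $\beta$ appears in the streaming lower bound of Agarwal and Sharathkumar~\cite{as} for the smallest enclosing ball, and our hard instance adapts their configuration. Our centroid update is a step of Gilbert's algorithm~\cite{gilbert}, and our sampling weights have the form of the exponential mechanism~\cite{mt}. The $k$-center algorithms that we simulate are those of Gonzalez~\cite{gonzalez} and B\u{a}doiu, Har-Peled and Indyk~\cite{bhi}. The packing argument for MSR uses a form of Cartan's covering lemma~\cite{cartan} and is related to the dual program of Charikar and Panigrahy~\cite{cp}. Section~\ref{sec:coreset} follows the group sampling approach to coresets~\cite{chen,css}.

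\paragraph{Organization.}
Section~\ref{sec:prelim} gives the model and two geometric tools. Section~\ref{sec:main} develops the verification procedure and applies it to $k$-center. Section~\ref{sec:lb} proves the lower bound. Sections~\ref{sec:msr} and~\ref{sec:means} treat MSR and the sum objectives.

\section{Preliminaries}\label{sec:prelim}

\paragraph{The model.}
The set $X\subset\R^D$ is fixed first, and $d(x,y)=\|x-y\|$. Each pair then joins a set $\Ebad$ independently with probability $\delta$. The weak oracle returns $\wt d(x,y)=d(x,y)$ outside $\Ebad$. Its values on $\Ebad$ are fixed, before the algorithm tosses its coins, by an adversary who sees $X$ and all of $\Ebad$. We put $\gamma\coloneqq1-2\delta$.

Strong queries reveal all distances among the queried points, and hence their positions up to a rigid motion. A point of $\R^D$ is \emph{known} if the algorithm holds it as an affine combination of queried points. All centers that we output are known.

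As in~\cite{bdjw,fjv}, a polynomial bound on the aspect ratio is given. After scaling, distances between distinct points lie in $[1,\Delta]$ for a known $\Delta=\poly(n)$. If one of our query bounds is at least $n$, we query every point and solve the problem offline. So we assume that the bounds are below $n$, and in particular that $n\ge2k$. We take $\eps\le1/10$ and prove guarantees with error $O(\eps)$; rescaling $\eps$ gives the stated theorems. We compute with real numbers and treat convex programs as solved exactly.

\paragraph{Clustering objectives.}
Let $\sigma(x)$ be the center to which $x$ is assigned. The $k$-center cost is $\max_xd(x,\sigma(x))$. The $k$-median and $k$-means costs are $\sum_xd(x,\sigma(x))^z$ with $z=1$ and $z=2$. An MSR solution gives each center a radius, every point must lie in the closed ball of its center, and the cost is the sum of the radii. We write $\opt$ for the optimum of the objective at hand.

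\paragraph{Enclosing balls.}
Let $\cen(A)$ and $\rad(A)$ be the center and radius of the smallest ball containing a finite set $A$, with $\rad(\emptyset)=0$. By the optimality conditions, $\cen(A)$ is the mean of a random point $q\in A$ whose distance from $\cen(A)$ is always $\rad(A)$. Computing $\E\|q-c\|^2$ gives
\begin{equation}\label{eq:meb}
  A\subseteq B(c,r)\quad\Longrightarrow\quad\|c-\cen(A)\|^2\le r^2-\rad(A)^2 .
\end{equation}
Averaging $t$ independent copies of $q$ (Maurey's argument) shows that
\begin{equation}\label{eq:maurey}
  \text{some average of $t$ points of $A$, with repetition, is within $\rad(A)/\sqrt t$ of $\cen(A)$.}
\end{equation}

\paragraph{Distance profiles.}
Up to a small error, there are few possible vectors of distances to a fixed finite set. The proof is the perceptron argument for covering numbers~\cite{zhang}.

\begin{lemma}\label{lem:types}
Let $N\subset\R^D$ be finite and nonempty, and let $0<\xi\le R$. The set $\{x\in\R^D:d(x,N)\le R\}$ can be partitioned into at most $(R/\xi)(2|N|)^{O(1/\eps^2)}$ classes such that any $x,y$ in the same class satisfy
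\[
  \|x-b\|\le(1+\eps)\|y-b\|+\xi\qquad\text{for all }b\in N .
\]
\end{lemma}

\begin{proof}
Write $x=b_0+\ell_xv_x$, where $b_0$ is a nearest point of $N$, $\ell_x\ge0$ and $\|v_x\|=1$. Let $e_b=(b-b_0)/\|b-b_0\|$ for $b\in N\setminus\{b_0\}$, and let $\theta=\eps/4$. Start with $u_x=0$. While some $b$ has $|\ip{v_x-u_x}{e_b}|>\theta$, add $\pm\theta e_b$ to $u_x$, with the sign of this inner product. Each step lowers $\|v_x-u_x\|^2$ by at least $\theta^2$. So, given $b_0$, the final $u_x$ takes at most $(2|N|)^{1/\theta^2}$ values. The class of $x$ is $(b_0,\lfloor\ell_x/\xi\rfloor,u_x)$.

Let $x,y$ be in one class and put $x'=b_0+\ell_yv_x$, so that $\|x-x'\|\le\xi$. For $b\in N$ we have $\ell_y\le\|y-b\|$ and $\|b-b_0\|\le2\|y-b\|$. Therefore
\[
  \|x'-b\|^2-\|y-b\|^2=2\ell_y\ip{v_y-v_x}{b-b_0}\le4\theta\ell_y\|b-b_0\|\le2\eps\|y-b\|^2 ,
\]
which gives $\|x'-b\|\le(1+\eps)\|y-b\|$.
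\end{proof}

\section{Main tool: verifying a cover, and $k$-center}\label{sec:main}

For $\eta\in(0,1)$ let $L(\eta)\coloneqq\lceil640\ln n/(\gamma\eta)^2\rceil$. An \emph{$\eta$-anchor} is a probability distribution $\lambda$ on $X$ with $\lambda_q\le1/L(\eta)$ for all $q$. Its \emph{mean} is $\mu=\sum_q\lambda_qq$, and its \emph{spread} is $s=(\sum_q\lambda_q\|q-\mu\|^2)^{1/2}>0$. If $\lambda$ is supported in a ball of radius $r$, then $s\le r$. The procedure of this section uses
\[
  \eta\coloneqq\frac{\eps}{5\ln n},\qquad L\coloneqq L(\eta),\qquad K\coloneqq\lceil2+16/\eps^2\rceil\,L=O(\eps^{-4}\log^3n).
\]

\subsection{The procedure}

The procedure \Verify (Algorithm~\ref{alg:verify}) receives balls $B_i=B(c_i,r_i)$, $i\le m$, with known centers. We first describe an \emph{ideal} version that has access to true distances.

Each ball has a buffer $W_i$. Once this buffer has been filled for the first time, the ball also has an anchor $\lambda_i$ supported in $B_i$, with mean $\mu_i$. For such a ball define
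\[
  \rho_i\coloneqq\sqrt{(1+\eps)r_i^2-\|\mu_i-c_i\|^2},\qquad g_i(x)\coloneqq\frac{\|x-\mu_i\|-\rho_i}{r_i}.
\]
Here $r_i>0$, since the ball contains several points. The \emph{score} of $x$ is $g(x)\coloneqq\min\{\eps,\min_ig_i(x)\}$, where $i$ ranges over the balls that have an anchor.

\begin{algorithm2e}[t]
\caption{\Verify$(B_1,\dots,B_m)$: report an uncovered point, or pass.}\label{alg:verify}
\DontPrintSemicolon
$U\gets X$; all buffers are empty and no ball has an anchor\;
\While{$U\ne\emptyset$}{
  \textbf{draw} $x\in U$ with probability proportional to $\exp(g(x)/\eta)$\;
  \lIf{$g(x)\le0$}{\Return \textbf{pass}}
  remove $x$ from $U$\;
  \eIf{$x$ lies in none of the balls}{
    \textbf{report} $x$\;
  }{
    add $x$ to $W_i$, where $B_i$ is the first ball containing $x$\;
    \If{$|W_i|=L$}{
      let $\nu$ be the uniform distribution on $W_i$, and empty $W_i$\;
      set $\lambda_i\gets\nu$ if $B_i$ has no anchor, and $\lambda_i\gets(1-\frac\eps8)\lambda_i+\frac\eps8\nu$ otherwise\;
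    }
  }
}
\Return \textbf{pass}\;
\end{algorithm2e}

After a report of $x$, the caller either ends the call, or appends a ball containing $x$ and lets the loop continue. Hence, when a call passes, every point outside $U$ lies in one of its balls.

\begin{lemma}\label{lem:draws}
Whatever points are drawn, at most $K$ points enter the buffer of any one ball. A call with $m$ balls in total and $p$ reports therefore makes at most $mK+p+1$ draws.
\end{lemma}

\begin{proof}
Fix a ball that has an anchor and drop the index. The anchor does not change while the buffer fills. Each point $x$ in the buffer satisfies $\|x-\mu\|>\rho$ and $\|x-c\|\le r$, so
\[
  2\ip{x-\mu}{c-\mu}=\|x-\mu\|^2+\|c-\mu\|^2-\|x-c\|^2>\eps r^2 .
\]
The left side is affine in $x$, so it exceeds $\eps r^2$ also at the centroid $y$ of the full buffer. The new mean is $\mu'=\mu+\frac\eps8(y-\mu)$, and $\|y-\mu\|\le2r$. Thus
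\[
  \|c-\mu'\|^2\le\|c-\mu\|^2-\frac{\eps^2r^2}{8}+\frac{\eps^2r^2}{16}.
\]
Initially $\|c-\mu\|^2\le r^2$, so there are at most $16/\eps^2$ such updates. The first buffer and the last, incomplete one contribute at most $2L$ more points.
\end{proof}

\subsection{The centroid test}

In this subsection $\eta\in(0,1)$ is arbitrary and $L=L(\eta)$. Let $\lambda$ be an $\eta$-anchor whose support has been queried, and let $x$ be a point of $X$ outside the support. Consider the convex program
\[
  \min\Bigl\{\ \sum_q\lambda_q\bigl|\,t-2\ip{y}{q-\mu}+\|q-\mu\|^2-\wt d(x,q)^2\bigr|\ :\ \|y\|^2\le t\ \Bigr\},
\]
where $y$ ranges over the span of the vectors $q-\mu$ with $\lambda_q>0$. The objective is at least $t$ minus a constant, so there is a minimizer $(\hat t,\hat y)$. We define $\est(x,\lambda)\coloneqq\sqrt{\hat t}$.

\begin{lemma}\label{lem:centroid}
For fixed $\lambda$ and $x$ there is an event ``$x$ is \emph{good} for $\lambda$'' of probability at least $1-n^{-5}$, determined by which pairs $\{x,q\}$ with $\lambda_q>0$ lie in $\Ebad$. On this event, for every choice of the corrupted values,
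\[
  \bigl|\est(x,\lambda)-\|x-\mu\|\bigr|\le\eta s .
\]
\end{lemma}

\begin{proof}
Let $\xi_q=-1$ if $\{x,q\}\in\Ebad$ and $\xi_q=1$ otherwise. These signs are independent with mean $\gamma$. Put $h_{a,v}(q)=a-2\ip v{q-\mu}$ and
\[
  Z\coloneqq\sup_{|a|\le1,\ 2s\|v\|\le1}\ \sum_q\lambda_q(\gamma-\xi_q)\,|h_{a,v}(q)| .
\]
We call $x$ good if $Z\le\gamma\eta/2$.

Let $\tau_q$ be independent uniform signs. Symmetrization, followed by the contraction principle for the $1$-Lipschitz function $|\cdot|$ (see~\cite{blm}), gives
\[
  \E Z\le2\,\E\sup_{a,v}\sum_q\tau_q\lambda_qh_{a,v}(q)
  =2\,\E\Bigl|\sum_q\tau_q\lambda_q\Bigr|+\frac2s\,\E\Bigl\|\sum_q\tau_q\lambda_q(q-\mu)\Bigr\|\le\frac4{\sqrt L}\le\frac{\gamma\eta}4 .
\]
Flipping $\xi_q$ changes $Z$ by at most $2\lambda_q(1+\|q-\mu\|/s)$, and the squares of these numbers sum to at most $16/L$. By the bounded differences inequality, $\Pr[Z>\gamma\eta/2]\le\exp(-\gamma^2\eta^2L/128)\le n^{-5}$.

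Suppose that $x$ is good. Let $t^*=\|x-\mu\|^2$, and let $y^*$ be the projection of $x-\mu$ onto the span. The pair $(t^*,y^*)$ is feasible, and its residual is zero whenever $\xi_q=1$. Put $a=\hat t-t^*$, $v=\hat y-y^*$ and $h=h_{a,v}$. Passing from $(t^*,y^*)$ to $(\hat t,\hat y)$ raises the absolute residual at $q$ by at least $\xi_q|h(q)|$. Hence $\sum_q\lambda_q\xi_q|h(q)|\le0$ by optimality. Since $\sum_q\lambda_qh(q)=a$, homogeneity gives
\[
  \gamma|a|\le\gamma\sum_q\lambda_q|h(q)|\le\sum_q\lambda_q(\gamma-\xi_q)|h(q)|\le\frac{\gamma\eta}2\max\{|a|,2s\|v\|\}.
\]
As $\eta<1$, it follows that $|\hat t-t^*|\le\eta s\|v\|\le\eta s\bigl(\sqrt{\hat t}+\sqrt{t^*}\bigr)$. This implies $|\sqrt{\hat t}-\sqrt{t^*}|\le\eta s$.
\end{proof}

\subsection{Running the procedure with the two oracles}

Define $\hat g_i$ and $\hat g$ like $g_i$ and $g$, with $\est(x,\lambda_i)$ in place of $\|x-\mu_i\|$. The \emph{real} version of \Verify implements a draw as follows. It proposes $x\in U$ with probability proportional to $\exp(\hat g(x)/\eta)$ and strong-queries $x$, which reveals $g(x)$. It accepts $x$ with probability
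\[
  \min\bigl\{1,\ \exp\bigl((g(x)-\hat g(x))/\eta-1\bigr)\bigr\},
\]
and repeats until a proposal is accepted. Rejected points stay in $U$, and their positions are not used. All other steps involve only known points and are carried out exactly.

When a call passes, it returns a partition $X_1,\dots,X_m$ of $X$. A point outside $U$ goes to a ball that contains it, and a point $x\in U$ goes to a ball with the smallest $\hat g_i(x)$.

A \emph{driver} is an algorithm that makes a sequence of calls to \Verify and whose decisions depend only on the points drawn so far and their exact distances. In particular, the balls it chooses do not depend on weak answers, rejected points or returned partitions.

\begin{theorem}\label{thm:verify}
Suppose that a driver never makes more than $Q\le n$ draws. Its real and ideal executions can be coupled so that, \whp, the following hold.
\begin{enumerate}[label=(\alph*),topsep=2pt,itemsep=1pt]
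\item Both executions draw the same points. For every anchor formed, all points outside its support are good.
\item The real execution makes $O(Q+\log n)$ strong queries.
\item Whenever a call passes, every $x\in U$ has $g(x)<\eps$. Each returned part $X_i$ lies in $B(c_i,(\sqrt2+3\eps)r_i)$, and also in a ball of radius $(\beta+3\eps)r_i$ with a known center.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\Ebad$ and the corrupted values. Call a sequence of draws \emph{clean} if, for each anchor it produces, all points outside the support are good. The supports of the current anchors are disjoint from $U$. So after a clean sequence, Lemma~\ref{lem:centroid} gives $|\hat g_i-g_i|\le\eta$ and $|\hat g-g|\le\eta$ on $U$. The acceptance probability then equals $\exp((g-\hat g)/\eta-1)\in[e^{-2},1]$, and the accepted point has exactly the ideal distribution. We can therefore couple the executions so that they agree for as long as the sequence is clean.

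The law of the ideal sequence is the same for every $\Ebad$, so this sequence is independent of $\Ebad$. It produces at most $n$ anchors. By Lemma~\ref{lem:centroid} and a union bound, it is clean with probability at least $1-n^{-3}$. This proves (a). While the sequence is clean, each proposal is accepted with probability at least $e^{-2}$, so (b) follows from a Chernoff bound.

If some point of $U$ has score $\eps$, an ideal draw returns a point of score at most $0$ with probability at most $ne^{-\eps/\eta}=n^{-4}$. A union bound over the draws gives the first part of (c). A point $x\in U$ that is assigned to ball $i$ then has $g_i(x)\le\eps+2\eta\le2\eps$. Hence
\[
  X_i\subseteq B(c_i,r_i)\cup B(\mu_i,\rho_i'),\qquad\rho_i'\coloneqq\rho_i+2\eps r_i\le(1+3\eps)r_i,
\]
where the second ball is absent if $B_i$ has no anchor. With $a=\|\mu_i-c_i\|$, the Cauchy--Schwarz inequality gives
\[
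  a+\rho_i'\le\sqrt{2(1+\eps)}\,r_i+2\eps r_i\le(\sqrt2+3\eps)r_i ,
\]
which is the first inclusion. The smallest ball containing both balls has its center on the segment from $c_i$ to $\mu_i$. Its radius is $\max\{r_i,\ \rho_i',\ (r_i+a+\rho_i')/2\}\le(\beta+3\eps)r_i$.
\end{proof}

\subsection{Searching for the radius, and $k$-center}\label{sec:search}

For $k$-center and MSR we have $1/2\le\opt\le\Delta$. Each of our drivers tests a guess $T$. It either obtains a passing call or \emph{fails}, and it fails only if $T<\opt$. Consider the guesses $T_j=(1+\eps)^j/2$, up to the first one that is at least $\Delta$, and regard $j=-1$ as failing. Binary search finds a passing index whose predecessor fails, and for this index $T_j\le(1+\eps)\opt$. For fixed $\eps$ it takes $O(\log\log n)$ tests, and the whole search is again a driver.

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
The driver $\Greedy(T,m)$ calls \Verify with no balls. Whenever a point $p$ is reported, it appends $B(p,2T)$ and continues, except that it fails at report number $m+1$. It makes at most $mK+m+1$ draws, and the reported points are pairwise more than $2T$ apart. Thus $\Greedy(T,k)$ fails only if $T<\opt$. If it passes, Theorem~\ref{thm:verify}(c) gives at most $k$ clusters of radius $2(\beta+3\eps)T$. Around the reported points, the same clusters have radius at most $2(\sqrt2+3\eps)T$. The search makes $O(kK\log\log n)$ draws in total.
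\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(ii)]
We explore a tree whose nodes are tuples $(A_1,\dots,A_k)$ of sets of drawn points with $\rad(A_i)\le T$. At the root all sets are empty. At each node we call \Verify on the balls $B(\cen(A_i),(1+\eps)T)$ with $A_i\ne\emptyset$. If the call passes, we stop with a solution of cost $(\beta+O(\eps))T$. If it reports $x$, we end the call and create a child for every $i$ with $\rad(A_i\cup\{x\})\le T$, by adding $x$ to $A_i$. The test fails if no node passes.

Suppose that $x$ is added to a nonempty $A_i$. It is more than $(1+\eps)T$ from the old center and at most $T$ from the new one, so the center moves by more than $\eps T$. By~\eqref{eq:meb}, $\rad(A_i)^2$ grows by more than $\eps^2T^2$. The tree thus has depth at most $k(1+\eps^{-2})$ and $(2k)^{O(k/\eps^2)}$ nodes, and each node costs $O(kK)$ draws. If $T\ge\opt$, fix an optimal partition. A node consistent with it either passes or has a consistent child, so some node passes.
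\end{proof}

\section{A lower bound of $(1+\sqrt2)/2$}\label{sec:lb}

\subsection{The hard instance}

Let $N=n-k$, and let $e_0,e_1,\dots,e_N,f_1,f_2,\dots$ be orthonormal vectors. The instance $I_0$ contains the points $y_j=e_j$ for $1\le j\le N$ and the point $p=(1+\sqrt2)e_0$. For $k$-center it also contains $p'=-(1+2\sqrt2)e_0$. We complete it to $n$ points with \emph{remote} points $100f_i$. There are $k-1$ of these for MSR and $k-2$ for $k$-center. For $1\le j\le N$, the instance $I_j$ is obtained by moving $y_j$ to $-e_0$.

This move changes only the distances from $y_j$ to $p$ and $p'$. On every corruptible pair, the adversary reports the distance in $I_0$. So with probability $\delta$ for MSR, and $\delta^2$ for $k$-center, the weak oracle of $I_j$ equals that of $I_0$. We then say that $j$ is \emph{hidden}.

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
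Choose $j\in\{1,\dots,N\}$ uniformly, and run the algorithm with the same coins on $I_0$ and $I_j$. If $j$ is hidden and the run on $I_0$ does not query $y_j$, the two runs are identical. In a solution of cost less than $\beta\sqrt2$, every cluster has diameter less than $2+\sqrt2$. In particular, each remote point is alone in its cluster.

\emph{$k$-center.} The balls $B(e_0,\sqrt2)$ and $B(-(1+\sqrt2)e_0,\sqrt2)$ cover the non-remote points of $I_j$, so $\opt\le\sqrt2$. A successful output therefore splits these points into at most two clusters of diameter less than $2+\sqrt2$. The distances $d(p,p')$, $d(p,y_j)$ and $d(p',y_i)$ for $i\ne j$ are all at least $2+\sqrt2$. So the cluster of $p'$ must be exactly $\{p',y_j\}$. For fixed coins, the run on $I_0$ queries at most $q$ points, and its output has this form for at most one $j$. The failure probability on $I_j$, averaged over $j$, is thus at least $\delta^2(N-q-1)/N$.

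\emph{MSR.} Let $\phi$ be the largest failure probability over $I_0,\dots,I_N$. On $I_0$ the ball $B(e_0,\sqrt2)$ shows that $\opt\le\sqrt2$. So with probability at least $1-\phi$, the output radii sum to less than $\beta\sqrt2$. No such solution is feasible for $I_j$, because the one ball left for the non-remote points must contain both $p$ and $y_j$. Hence $\phi\ge\delta(1-\phi-q/N)$, which gives
\[
  \phi\ge\frac{\delta}{1+\delta}\Bigl(1-\frac qN\Bigr)\ge\delta^2\Bigl(1-\frac qN\Bigr).\qedhere
\]
\end{proof}

\section{Application: the optimal ratio for MSR with $\poly(k)\polylog(n)$ queries}\label{sec:msr}

We prove Theorem~\ref{thm:upper}(i) by giving a driver that makes only $\poly(k)$ calls to \Verify. In this section $\opt(S)$ is the optimal MSR cost of a subset $S\subseteq X$ with $k$ balls, so $\opt(S)\le\opt$.

\subsection{A covering lemma}

Consider points $c_i$ with weights $w_i>0$, $i\in J$, and write $w(I)=\sum_{i\in I}w_i$. A point $x$ is \emph{crowded} if there is a nonempty $I\subseteq J$ with $\|x-c_i\|\le3w(I)$ for all $i\in I$.

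\begin{lemma}\label{lem:cartan}
In polynomial time one can find at most $|J|$ balls, centered at points $c_i$ and of total radius at most $15w(J)$, that cover all crowded points.
\end{lemma}

\begin{proof}
Let $\omega_i$ be the largest $\omega$ such that the points $c_j$ in $B(c_i,6\omega)$ have total weight at least $\omega$. Scan the balls $B(c_i,6\omega_i)$ by decreasing radius, and keep each one that is disjoint from those already kept. By disjointness, the kept values $\omega_j$ sum to at most $w(J)$. Output $B(c_j,15\omega_j)$ for every kept $j$.

Let $x$ be crowded because of $I$, and take $i\in I$. All points indexed by $I$ are within $6w(I)$ of $c_i$. So $\omega_i\ge w(I)$, and $\|x-c_i\|\le3\omega_i$. Some kept $j$ has $\omega_j\ge\omega_i$ and $\|c_i-c_j\|\le12\omega_j$, and then $\|x-c_j\|\le15\omega_j$.
\end{proof}

\subsection{The algorithm}

Fix a guess $T$ and put $\zeta\coloneqq\eps T/k$. Algorithm~\ref{alg:msr} maintains the set $S$ of reported points and a frozen subset $F\subseteq S$. A \emph{phase} is a maximal sequence of calls to \Verify during which $F$ is unchanged. The first step of the loop is an offline problem on known points, which can be solved by trying all partitions of $S$.

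\begin{algorithm2e}[t]
\caption{The MSR driver for a guess $T$.}\label{alg:msr}
\DontPrintSemicolon
$S\gets\emptyset$, $F\gets\emptyset$, $V_F\gets0$\;
\While{true}{
  split $S$ into at most $k$ nonempty parts $A_i$ with $V\coloneqq\sum_i\rad(A_i)\le(1+\eps^3)\opt(S)$\;
  \lIf{$V>(1+\eps^3)T$}{\Return \textbf{fail}}
  \lIf{$V>V_F+\eps^3T$}{$F\gets S$ and $V_F\gets V$}
  put $c_i=\cen(A_i)$, $r_i=\rad(A_i)$ and $w_i=r_i+\zeta$\;
  call $A_i$ \emph{stable} if $r_i>\zeta$ and $\rad(A_i\cap F)\ge(1-\eps^2)r_i$; let $J$ index the other parts\;
  call \Verify on the balls $B(c_i,(1+9\eps)r_i)$ for $i\notin J$, together with the balls of Lemma~\ref{lem:cartan} for $(c_i,w_i)_{i\in J}$\;
  \lIf{the call passes}{\Return its partition and the enclosing balls of Theorem~\ref{thm:verify}(c)}
  end the call at its first report, and add the reported point to $S$\;
}
\end{algorithm2e}

The driver fails only if $\opt(S)>T$. Every point of an unstable part $A_i$ is crowded, with $I=\{i\}$. So the balls of each call cover $S$, and every reported point is new.

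\begin{lemma}\label{lem:msr-cost}
In every call $w(J)\le4\eps T$, and there are at most $k$ balls, of total radius $(1+O(\eps))T$.
\end{lemma}

\begin{proof}
We have $V\le V_F+\eps^3T$. Also $\opt(F)\ge V_F/(1+\eps^3)\ge V_F-\eps^3T$, because $V_F\le(1+\eps^3)T$. The sets $A_i\cap F$ partition $F$, so
\[
  \sum_i\bigl(r_i-\rad(A_i\cap F)\bigr)\le V-\opt(F)\le2\eps^3T .
\]
All terms are nonnegative. Hence the parts with $\rad(A_i\cap F)<(1-\eps^2)r_i$ have total radius at most $2\eps T$. The parts with $r_i\le\zeta$ have total radius at most $k\zeta=\eps T$. Adding $\zeta$ per part gives $w(J)\le4\eps T$. By Lemma~\ref{lem:cartan}, there are at most $k$ balls, and their radii sum to at most $(1+9\eps)(1+\eps^3)T+60\eps T$.
\end{proof}

\begin{lemma}\label{lem:phase}
At most $(k+|F|+1)^{O(1/\eps^4)}$ points are reported in a phase with frozen set $F$.
\end{lemma}

\begin{proof}
Let $N$ be the set of averages of $\lceil\eps^{-2}\rceil$ points of $F$, with repetition. Apply Lemma~\ref{lem:types} with $R=4T$ and $\xi=\eps\zeta$, and put all points farther than $R$ from $N$ into one more class. (If $F=\emptyset$, this is the only class.) There are at most $(k+|F|+1)^{O(1/\eps^4)}$ classes. It suffices to show that at most $8k+1$ points of any one class are reported in the phase. Let $x_1,\dots,x_M$ be these points, in the order of their reports.

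\medskip\noindent\textbf{When $x_t$ is reported, $x_1,\dots,x_{t-1}$ lie in unstable parts.}
Suppose that one of them, $y$, lies in a stable part $A_i$. By~\eqref{eq:meb}, $\|c_i-\cen(A_i\cap F)\|\le\sqrt2\,\eps r_i$. By~\eqref{eq:maurey}, some $b\in N$ then has $\|c_i-b\|\le3\eps r_i$. Thus $\|y-b\|\le(1+3\eps)r_i\le4T$, so the class of $y$ is one of those given by Lemma~\ref{lem:types}. Since $\xi\le\eps r_i$,
\[
  \|x_t-c_i\|\le3\eps r_i+(1+\eps)(1+3\eps)r_i+\eps r_i\le(1+9\eps)r_i .
\]
This contradicts the fact that $x_t$ lies outside all balls of its call.

\medskip\noindent\textbf{The reported points are spread out.}
We claim that every nonempty $Y\subseteq\{x_1,\dots,x_M\}$ satisfies
\begin{equation}\label{eq:spread}
  |Y|\le1+\diam(Y)/\zeta .
\end{equation}
We use induction on $|Y|$. Let $|Y|\ge2$, let $x_t$ be the last point of $Y$, and put $Y'=Y\setminus\{x_t\}$. Consider the call that reports $x_t$, and let $I$ index the parts that meet $Y'$. We have just shown that $I\subseteq J$. Each set $Y'\cap A_i$ has diameter at most $2r_i$, so by induction
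\[
  |Y'|\le\sum_{i\in I}(1+2r_i/\zeta)\le2w(I)/\zeta .
\]
As $x_t$ is not crowded, some $i\in I$ satisfies $3w(I)<\|x_t-c_i\|\le\diam(Y)+r_i$. Since $r_i\le w(I)$, we get $2w(I)<\diam(Y)$, which proves~\eqref{eq:spread}.

\medskip
Finally, consider the call that reports $x_M$, and apply~\eqref{eq:spread} inside each of its unstable parts. By Lemma~\ref{lem:msr-cost}, $M-1\le2w(J)/\zeta\le8k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(i)]
Each new phase raises $V_F$ by more than $\eps^3T$, and $V_F\le2T$. So there are $O(\eps^{-3})$ phases. A phase begins with $S=F$, and by Lemma~\ref{lem:phase} it raises $k+|S|+1$ to a power $O(\eps^{-4})$ at most. Hence $|S|\le(k+1)^{c}$ throughout, with $c=(1/\eps)^{O(1/\eps^3)}$.

The driver therefore makes at most $(k+1)^c+1$ calls, each with at most $kK+2$ draws. When a call passes, Lemma~\ref{lem:msr-cost} and Theorem~\ref{thm:verify}(c) give a feasible solution of cost $(\beta+O(\eps))T$. The search of Section~\ref{sec:search} and Theorem~\ref{thm:verify}(b) now give the ratio and the query bound. The only step that may need superpolynomial time is the offline problem, and its size depends only on $k$ and $\eps$.
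\end{proof}

\section{Application: $k$-median and $k$-means}\label{sec:means}

We prove Theorem~\ref{thm:means} in three steps: we build a coarse sketch, find the centers, and assign the points. Let $z\in\{1,2\}$ and $\cost(C)=\sum_{x\in X}d(x,C)^z$. The notation $\wt O$ hides factors $\poly(\eps^{-1}\log n)$. At most $k$ points are at distance less than $1/2$ from a set of $k$ centers, so $\opt\ge(n-k)/4\ge n/8$.

\subsection{A coarse sketch}

\begin{lemma}\label{lem:coarse}
With $k\polylog(n)$ strong queries one can compute \whp, for every $x\in X$, a known point $b(x)$ and a number $e(x)\ge\|x-b(x)\|$ such that $\sum_xe(x)^z\le P\cdot\opt$. Here $P=O(\log^3n)$ is a known number with $P\ge1$, the map $b$ takes $k\polylog(n)$ values, and $e$ takes $O(\log n)$ values.
\end{lemma}

\begin{proof}
Use \Verify with accuracy $1/10$ in place of $\eps$, so that $K=O(\log^3n)$. Put $m=2k+\lceil6\log_2n\rceil$, and run $\Greedy(R,m)$ for $R=1,2,4,\dots,2^{\lceil\log_2\Delta\rceil}$. Theorem~\ref{thm:verify} applies to these runs.

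Run $R$ \emph{serves} $x$ if it draws $x$, or if it forms at some time an anchor $\lambda$ with $\est(x,\lambda)\le3R$. For the smallest such $R$, set $e(x)=4R$, and let $b(x)$ be $x$ if it was drawn and the mean of $\lambda$ otherwise. The balls of the run have radius $2R$, so Lemma~\ref{lem:centroid} gives $\|x-b(x)\|\le e(x)$. Moreover, a point of $U$ whose score is ever below $1/10$ is served, because its estimate is then at most $(\sqrt{1.1}+0.1+\eta)2R\le3R$. In particular, a run that passes serves every point. The last run has only one report, so it passes.

Fix optimal centers $C^*$. Call $x$ \emph{far} in run $R$ if $d(x,C^*)>R$, and let $n_R$ be the number of far points. We claim that \whp run $R$ leaves at most $100Kn_R$ points unserved. Let $H$ be the set of points of $U$ that currently have the maximum possible score $1/10$. An ideal draw made while $|H|>100Kn_R$ returns a far point with probability at most $1/(100K)$. There are at most $2mK$ draws. So the number of far points drawn while $|H|>100Kn_R$ is dominated by a binomial variable of mean $m/50$. It exceeds $m/2$ with probability at most $2^{-m/2}\le n^{-3}$.

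Suppose that more than $100Kn_R$ points are unserved. They belong to $H$ at every draw, and the run fails. Its $m+1$ reported points are pairwise more than $2R$ apart, so at least $m+1-k>m/2$ of them are far. This is the unlikely event above, and the claim follows. Finally,
\[
  \sum_xe(x)^z\le4^zn+\sum_R(8R)^z\cdot100Kn_R=O(K)\cdot\opt ,
\]
because $\sum_RR^zn_R\le2\,\opt$ and $n\le8\,\opt$.
\end{proof}

A \emph{layer} is the set of all points with a given positive value of $e$. Let $M=\wt O(k)$ be large enough for the two lower bounds imposed on it below. We query every layer with at most $M$ points, and reset $b(x)=x$ and $e(x)=0$ on these layers. With $\Lambda\coloneqq\sum_xe(x)^z\le P\cdot\opt$, every point now satisfies $e(x)^z\le\Lambda/M$.

\subsection{Finding the centers}\label{sec:coreset}

\begin{lemma}\label{lem:centers}
With $\wt O(k)$ further strong queries and one call to $\mathcal A$, one can find \whp a set $C$ of at most $k$ known centers with $\cost(C)\le(1+O(\eps))\alpha\cdot\opt$.
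\end{lemma}

\begin{proof}
The pairs $(b(x),e(x))$ divide $X$ into $\wt O(k)$ cells. Split each cell into groups $G$ with $|G|e_G^z\le\Lambda/M$, where $e_G$ is the common value of $e$. We can do this so that all but one group per cell have $|G|e_G^z\ge\Lambda/(2M)$, which gives $\wt O(k)$ groups. Query an independent uniform point $y_G$ of each group, and give it weight $|G|$.

For a fixed set $C$ of at most $k$ centers, $\widehat{\cost}(C)\coloneqq\sum_G|G|\,d(y_G,C)^z$ has mean $\cost(C)$. Let $\ell_G$ be the length of the range of the term of $G$, and note that $\diam(G)\le2e_G$. For $z=1$ we have $\ell_G\le2|G|e_G$, so $\sum_G\ell_G^2\le4\Lambda^2/M$. For $z=2$ we have $\ell_G\le4|G|e_G\max_{x\in G}d(x,C)$, so
\[
  \sum_G\ell_G^2\le\frac{16\Lambda}M\sum_{x\in X}\bigl(d(x,C)+2e(x)\bigr)^2\le\frac{16\Lambda}M\bigl(2\cost(C)+8\Lambda\bigr).
\]
In both cases $\sum_G\ell_G^2\le160P^2\cost(C)^2/M$. By Hoeffding's inequality, $\widehat{\cost}(C)=(1\pm\eps)\cost(C)$ except with probability $2\exp(-\eps^2M/(80P^2))$.

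Apply Lemma~\ref{lem:types} with $N=X$, $R=\Delta$ and $\xi=\eps$, and fix one representative per class. There are $\exp(O(k\eps^{-2}\log n))$ sets of at most $k$ representatives. If $M$ is at least a large constant times $kP^2\eps^{-4}\log n$, the estimate holds \whp for all of them. Now take at most $k$ centers in $\conv(X)$ and replace them by their representatives. By Minkowski's inequality, this changes each of $\cost^{1/z}$ and $\widehat{\cost}{}^{1/z}$ by at most a factor $1+\eps$ and an additive term $\eps n^{1/z}\le8\eps\,\opt^{1/z}$. So $\widehat{\cost}=(1\pm O(\eps))\cost$ for all such sets of centers, which include an optimal one.

Run $\mathcal A$ on the weighted sample, and project its centers onto the convex hull of the sample. The projection does not increase $\widehat{\cost}$, and it yields known centers in $\conv(X)$.
\end{proof}

\subsection{Assigning the points}

Section~\ref{sec:lb} shows that the distance to a given center cannot always be estimated well for every point. The next lemma does so for almost every point.

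\begin{lemma}\label{lem:assign}
Let $\theta=\eps/P$. Let $Y$ be a layer with value $e$ and $|Y|>M$, and let $C$ be a set of at most $k$ known centers; both may depend on the weak answers. With $\wt O(k)$ strong queries one can compute numbers $\hat d(x,c)$ for $x\in Y$ and $c\in C$ such that, \whp,
\begin{enumerate}[label=(\roman*),topsep=2pt,itemsep=1pt]
\item $|\hat d(x,c)-d(x,c)|\le2e$ for all $x$ and $c$; and
\item all but $\theta^2|Y|$ points $x$ satisfy $|\hat d(x,c)-d(x,c)|\le\theta\,(d(x,c)+e)$ for every $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
We clip every estimate to the interval $\|b(x)-c\|\pm e$, which contains $d(x,c)$. This gives (i) and never increases an error. For queried points we use exact distances. Put
\[
  R=\frac{3e}\theta,\qquad\kappa=\frac{\theta^4}{27},\qquad\eta'=\frac{\kappa^2}{15},\qquad L'=L(\eta'),\qquad u=\frac{\theta^2|Y|}{3k}.
\]
We require $M\ge3kL'(1+4/\kappa^2)/\theta^2$, so that $u\ge L'(1+4/\kappa^2)$.

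\medskip\noindent\textbf{Two events.}
The uniform distribution on a set $W$ of $L'$ points is an $\eta'$-anchor. For fixed $W$, the events of Lemma~\ref{lem:centroid} for different $x\notin W$ are independent. So the probability that some $W$ has $L'$ outside points that are not good is at most $n^{2L'}n^{-5L'}$; compare~\cite[Lemma~3.3]{fjv2}. We assume that no such $W$ exists.

Next, query independent samples $S_j\subseteq Y$ for $0\le j\le4/\kappa^2+1$. Each sample contains each point independently with probability $2L'/u$, so \whp they have $\wt O(k)$ points in total. A subset of $Y$ that has at least $u$ points and is determined before $S_j$ is drawn contains $L'$ points of $S_j$, except with probability $e^{-L'/4}$. We use this at most twice per center and sample, so \whp it holds in every use.

\medskip\noindent\textbf{Expressing a center through centroids.}
Fix $c\in C$. If $\|b(x)-c\|>(1+1/\theta)e$, the estimate $\|b(x)-c\|$ has error at most $e\le\theta d(x,c)$. Let $Y_c\subseteq B(c,R)$ be the set of the other points of $Y$. If $|Y_c|<u$, we count all of them as exceptions.

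Otherwise, let $\mu_0$ be the centroid of $L'$ points of $S_0\cap Y_c$. We maintain a vector $v$, initially $0$, and the affine function
\[
  \phi(x)\coloneqq\ip{x-\mu_0}{c-\mu_0-v}.
\]
In round $j=1,2,\dots$, we look for $L'$ points of $S_j\cap Y_c$ that all have $\phi>\kappa R^2$ or all have $\phi<-\kappa R^2$. If there are none, we stop. Otherwise, we let $\mu_j$ be their centroid and add $\pm\frac\kappa4(\mu_j-\mu_0)$ to $v$, with the sign of $\phi(\mu_j)$. Since $\|\mu_j-\mu_0\|\le2R$, this lowers $\|c-\mu_0-v\|^2$ by at least $\kappa^2R^2/2-\kappa^2R^2/4$. That quantity starts at $R^2$ or less, so there are at most $4/\kappa^2$ updates. When we stop, the sampling event implies that fewer than $2u$ points of $Y_c$ have $|\phi|>\kappa R^2$.

\medskip\noindent\textbf{The estimate.}
We use the identities
\begin{align*}
  \|x-c\|^2&=\|x-\mu_0\|^2+\|c-\mu_0\|^2-2\ip{x-\mu_0}{v}-2\phi(x),\\
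  2\ip{x-\mu_0}{\mu_j-\mu_0}&=\|x-\mu_0\|^2+\|\mu_j-\mu_0\|^2-\|x-\mu_j\|^2 .
\end{align*}
The vector $v$ is a combination of the vectors $\mu_j-\mu_0$ whose coefficients have total absolute value at most $1/\kappa$. To estimate $\|x-c\|^2$, we expand $v$, drop $\phi(x)$, and replace each $\|x-\mu_j\|$, $j\ge0$, by the result of the centroid test.

At most $L'(1+4/\kappa^2)\le u$ unqueried points fail to be good for one of the anchors used. For the other points of $Y_c$, each $\|x-\mu_j\|\le2R$ is estimated within $\eta'R$, so its square is estimated within $5\eta'R^2$. If also $|\phi(x)|\le\kappa R^2$, the total error is at most
\[
  2\kappa R^2+5\eta'R^2(1+2/\kappa)\le3\kappa R^2=\theta^2e^2 .
\]
The square root of the positive part of the estimate is then within $\theta e$ of $d(x,c)$. So each center has at most $3u=\theta^2|Y|/k$ exceptions, which proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:means}]
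Take $C$ from Lemma~\ref{lem:centers}, and apply Lemma~\ref{lem:assign} to each of the $O(\log n)$ layers. Points with $e(x)=0$ are known and go to their nearest center. Every other point goes to a center $\sigma(x)$ with the smallest estimate. By (i), every point has $d(x,\sigma(x))\le d(x,C)+4e(x)$. By (ii), all but a $\theta^2$ fraction of each layer satisfies $d(x,\sigma(x))\le(1+3\theta)d(x,C)+3\theta e(x)$. Minkowski's inequality gives
\begin{align*}
  \Bigl(\sum_xd(x,\sigma(x))^z\Bigr)^{1/z}
  &\le(1+3\theta)\cost(C)^{1/z}+3\theta\Lambda^{1/z}+4(\theta^2\Lambda)^{1/z}\\
  &\le(1+3\eps)\cost(C)^{1/z}+7\eps\,\opt^{1/z}.
\end{align*}
The assignment therefore costs $(1+O(\eps))\alpha\cdot\opt$, and the three steps use $\wt O(k)$ strong queries.
\end{proof}

\section*{Discussion}

Our results fix the optimal ratios for Euclidean inputs, but not the exact cost of attaining them. For $k$-center, we do not know whether $\poly(k)\polylog(n)$ strong queries suffice for ratio $\beta+\eps$. The argument of Section~\ref{sec:msr} enlarges a few balls by a constant factor, which a maximum cannot absorb. For MSR, the exponent of $k$ grows quickly with $1/\eps$, and the exponents hidden in Theorem~\ref{thm:means} are also large.

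Algorithm~\ref{alg:msr} runs in polynomial time if its offline step does. The recent PTAS of Grandoni, Gupta and Yadav~\cite{ggy} is stated for centers at input points, while that step needs arbitrary centers, so we claim only FPT running time.

\end{document}
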